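# Short Proofs and Corrections for Multi-Agent Advisor Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Subramanian, Taylor, Larson and Crowley (2022) analyze two algorithms for learning with advisors in stochastic games, ADMIRAL-AE and ADMIRAL-DM. They state a general theorem on random operators and a convergence theorem for each algorithm. We show that the general theorem is false as printed, so it has no proof at full strength. We give a short proof of a corrected version whose extra hypothesis is sharp. We then derive the convergence of both algorithms from one elementary inequality and the convergence of $L^2$-bounded martingales. For ADMIRAL-AE we use only the original assumptions, and we correct the formula for the limit. For ADMIRAL-DM we give the two informal assumptions the meaning they have in the original proof, and we show that the theorem fails under weaker readings.

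## 1. Introduction

Agents in a stochastic game can often consult an imperfect advisor while they learn. Subramanian et al. (2022), referred to below as STLC, give one algorithm that evaluates such an advisor (ADMIRAL-AE) and one that uses it to make decisions (ADMIRAL-DM). Their Theorem 1 concerns general iterations $V_{t+1}=T_t(V_t,V_t)$ and is meant to remove the contraction hypothesis from a theorem of Szepesvári and Littman (1999). Their Theorem 2 says that ADMIRAL-AE converges to a point at bounded distance from a Nash $Q$-function. Their Theorem 3 says that ADMIRAL-DM converges to the Nash $Q$-function. We keep this numbering.

### 1.1 Motivational Examples

Under five conditions, recalled in Section 4, STLC's Theorem 1 asserts that $V_t\to v^*-S$. Here $v^*$ is a fixed point, $S=0$ if $K\equiv0$, and

$$S(x)=\frac{C_1}{\hat\beta}\,\bigl(\gamma+K(x)\bigr)\quad\text{if $K$ is nowhere zero.}\tag{1}$$

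The number $\gamma$ and the function $K$ come from the conditions, and $C_1,\hat\beta$ are positive constants. Two recursions on the real line show why this needs correction.

**Motivational Example 1:** The recursion $V_{t+1}=-2|V_t|$ meets all the hypotheses with $v^*=0$, $\gamma=1/2$ and $K=3$. In the notation of Section 4, take $G_t=\lambda_t=0$, $F_t=\gamma$ and $k_t=K$. Starting from $V_0=-1$ gives $V_t=-2^t$, which diverges.

**Motivational Example 2:** The recursion $V_{t+1}=-\frac34|V_t|$ meets the hypotheses in the same way with $K=1/2$. It converges to $v^*$, although (1) gives $S>0$.

### 1.2 Related Work

There are several established ways to prove convergence of tabular $Q$-learning.

- Watkins and Dayan (1992) build an auxiliary *action-replay process*. Regehr and Ayoub (2021) give a detailed version that takes the Robbins–Monro theorem as given.
- Jaakkola et al. (1994) and Szepesvári and Littman (1999) *rescale* the error process. STLC adapt the second of these arguments for their Theorems 1 and 2. For Theorem 3 they quote the first, following the analysis of Sarsa by Singh et al. (2000).
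- Tsitsiklis (1994) uses an induction over *shrinking boxes*, with an auxiliary noise recursion. This method remains in use (Chang and Bansal, 2026). Its version in Bertsekas and Tsitsiklis (1996, Chapter 4) allows a vanishing bias, and would give convergence of ADMIRAL-AE when the advisor's limit is deterministic.
- Belomestny et al. (2026) start, as we do, from the martingale convergence theorem, and then bound weighted sums of the noise.

The ingredients of our proof are classical. Lemma 1 is folklore. Adding the tail of the noise series to the iterate is a form of the perturbed-state device in stochastic approximation (see Kushner and Yin, 2003). The comparison sequence in Theorem 1 comes from Szepesvári and Littman (1999). The equilibrium values in Lemma 3 are due to Littman (2001), and the stage-game conditions are those of Hu and Wellman (2003).

### 1.3 Our Approach

Each convergence proof below reduces to an inequality $L\le\rho L$, where $L<\infty$ is the upper limit of the error and $\rho<1$. For the two algorithms, one change of variable cancels the martingale increments exactly. We therefore need no rescaling, replay process, induction over boxes or stochastic approximation theorem. After this change of variable the argument works on a single sample path, so it also covers an adaptive advisor whose limit is random.

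Our results compare with the printed statements as follows.

1. **Theorem 1** is false as printed. We prove convergence under a sharp additional hypothesis and give the equation that any limit must satisfy.
2. **Theorem 2** is proved with no additional hypothesis. The only part we do not obtain is the description (1) of the offset $S$, which we refute and replace.
3. **Theorem 3** is proved with "greedy" meaning greedy against the other agents' actual strategies, as in STLC's proof. For the action rule in their pseudocode, the theorem is false.

The convergence proofs use two outside facts. A contraction of a complete metric space has a unique fixed point, and an $L^2$-bounded martingale converges almost surely (Williams, 1991, Chapter 12).

## 2. Background

All norms are supremum norms.

**Definition 1.** A *stochastic game* has agents $j=1,\dots,n$, a finite state set $\mathcal S$, a finite set of joint actions $\mathbf A=A^1\times\dots\times A^n$, rewards $R^j(x)$, transition probabilities $P(s'|x)$ and a discount factor $0\le\beta<1$. Here $x=(s,\boldsymbol a)\in\mathcal S\times\mathbf A$.

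For a distribution $\phi$ on $\mathbf A$ and $M:\mathbf A\to\mathbb R$, write $\phi M=\sum_{\boldsymbol a}\phi(\boldsymbol a)M(\boldsymbol a)$. We identify a profile of mixed strategies with its product distribution, and write $q(s)$ for $q(s,\cdot)$.

**Definition 2.** Let $v^j(s,\pi)$ be agent $j$'s expected discounted reward from $s$ under a joint strategy $\pi$, and put

$$Q^j_\pi(x)=R^j(x)+\beta\sum_{s'}P(s'|x)\,v^j(s',\pi).$$

We call $\pi_*$ a *Nash equilibrium* if no agent can raise its value at any state by deviating alone. Then $Q_*=Q_{\pi_*}$ is a *Nash $Q$-function*.

A stationary Nash equilibrium always exists (Fink, 1964). For stationary $\pi$ we have $v^j(s,\pi)=\pi(s)Q^j_\pi(s)$, and hence

$$Q^j_\pi(x)=R^j(x)+\beta\sum_{s'}P(s'|x)\,\pi(s')Q^j_\pi(s').\tag{2}$$

**Definition 3.** A *stage game* is a tuple $(M^1,\dots,M^n)$ of payoff functions on $\mathbf A$. A profile $\phi$ is an *equilibrium* of it if $\phi M^j\ge p\,\phi^{-j}M^j$ for every $j$ and every mixed strategy $p$ of $j$. An equilibrium is a *global optimum* if $\phi M^j\ge M^j(\boldsymbol a)$ for all $j$ and $\boldsymbol a$. It is a *saddle point* if $\phi^j\psi^{-j}M^j\ge\phi M^j$ for all $j$ and all strategies $\psi^{-j}$ of the other agents.

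## 3. Advisor Q-Learning

Both algorithms start from fixed tables $Q_0^j$. At time $t$ they visit $x_t=(s_t,\boldsymbol a_t)$, observe rewards $r^j_t$ and the next state $s_{t+1}$, and set

$$Q^j_{t+1}(x)=(1-\alpha_t(x))\,Q^j_t(x)+\alpha_t(x)\,Y^j_t,\tag{3}$$

where $\alpha_t(x)=0$ for $x\ne x_t$. Let $\mathcal H_t$ be the $\sigma$-field of the history up to and including $x_t$ and $\alpha_t$. Given $\mathcal H_t$, the reward $r^j_t$ has mean $R^j(x_t)$ and $s_{t+1}$ has law $P(\cdot|x_t)$. The two updates differ in the target $Y^j_t$.

### 3.1 Decision-Making Using an Advisor

ADMIRAL-DM uses

$$Y^j_t=r^j_t+\beta\,Q^j_t(s_{t+1},\boldsymbol a_{t+1}).$$

Each agent's next action is advised, random or greedy. Let $\mu_t(s)$ be the $\mathcal H_t$-measurable law from which $\boldsymbol a_{t+1}$ is drawn if $s_{t+1}=s$.

### 3.2 Evaluating an Advisor

ADMIRAL-AE uses

$$Y^j_t=r^j_t+\beta\,\sigma_t(s_{t+1})Q^j_t(s_{t+1}),$$

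where $\sigma_t(s)$ is the $\mathcal H_t$-measurable profile that the advisor recommends at $s$. In this case put $\mu_t=\sigma_t$.

For both algorithms, the mean target is

$$m^j_t:=\mathbb E[Y^j_t\mid\mathcal H_t]=R^j(x_t)+\beta\sum_{s'}P(s'|x_t)\,\mu_t(s')Q^j_t(s').\tag{4}$$

## 4. Theoretical Results

We treat the general iteration first, then ADMIRAL-AE, then ADMIRAL-DM. The three lemmas are proved in Appendix A. Theorems 2 and 3 do not depend on Theorem 1.

**Lemma 1.** *Let $u_t$ be bounded real functions on a set, and suppose that $u_{t+1}=G_tu_t+(1-G_t)y_t$ pointwise for all large $t$. Suppose that $0\le G_t\le1$ and that, for every $m\ge1$, $\prod_{t=m}^lG_t\to0$ uniformly as $l\to\infty$. Then*

$$\limsup_t\|u_t\|\le\limsup_t\|y_t\|.$$

We now recall the setting of STLC's Theorem 1. Let $\mathcal B$ be the space of bounded functions on a nonempty set $\mathscr X$, and let $v^*$ be a fixed point of $T:\mathcal B\to\mathcal B$. Given random operators $T_t:\mathcal B\times\mathcal B\to\mathcal B$, define

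$$V_{t+1}=T_t(V_t,V_t),\qquad U_{t+1}=T_t(U_t,v^*),\qquad U_0=V_0.$$

The operators are assumed to approximate $T$ at $v^*$, which gives $\|U_t-v^*\|\to0$ almost surely. As in STLC's proof, both sequences are taken to stay in an invariant set $\mathcal F_0\subseteq\mathcal B$. There are random functions $F_t,G_t:\mathscr X\to[0,1]$ such that, almost surely, the following hold for all $U,V\in\mathcal F_0$.

1. $T_t(U,v^*)-T_t(V,v^*)=G_t\,(U-V)$.
2. $T_t(U,v^*)-T_t(U,V)=F_t\,\bigl((1+k_t)\|v^*-V\|+\lambda_t\bigr)$, where $k_t:\mathscr X\to\mathbb R$ and the scalars $\lambda_t$ tend to $0$.
3. $k_t(x)\to K(x)\in\mathbb R$ for every $x$.
4. For every $m\ge1$, $\prod_{t=m}^lG_t\to0$ uniformly as $l\to\infty$.
5. $F_t=\gamma(1-G_t)$ for all large $t$, where $0\le\gamma<1$.

If $k_t$ is allowed to depend on $U$ and $V$, we mean its value at $U=V=V_t$.

**Theorem 1.** *In this setting, (a) and (b) hold almost surely.*

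*(a) If $\limsup_t\gamma\|1+k_t\|<1$, then $\|V_t-v^*\|\to0$.*

*(b) If $V_t$ converges in norm to $v^*-S$, then $S=\gamma(1+K)\|S\|$. In particular, $S=0$ unless $\gamma\|1+K\|=1$.*

*(c) For any $\mathscr X$, $\gamma$ and bounded $K$ with $\gamma\|1+K\|\ge1$, there is a deterministic instance in which $k_t\to K$ uniformly and $\|V_t\|\to\infty$.*

Thus, when $k_t\to K$ uniformly with $K$ bounded, as always happens for finite $\mathscr X$, conditions 1–5 force convergence exactly when $\gamma\|1+K\|<1$.

*Proof.* Put $\delta_t=U_t-V_t$. Add and subtract $T_t(V_t,v^*)$ and use conditions 1, 2 and 5. For large $t$ this gives

$$\delta_{t+1}=G_t\delta_t+(1-G_t)y_t,\qquad y_t=\gamma(1+k_t)\|v^*-V_t\|+\gamma\lambda_t.$$

(a) Since $U_t\to v^*$, there are $\rho<1$ and $c_t\to0$ such that $\|y_t\|\le\rho\|\delta_t\|+c_t$ for large $t$. Once also $c_t\le1-\rho$, we have $\|\delta_{t+1}\|\le\max(\|\delta_t\|,1)$. So $L=\limsup_t\|\delta_t\|$ is finite. Lemma 1 gives $L\le\rho L$. Hence $L=0$ and $V_t\to v^*$.

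(b) Fix $x$. Then $\delta_t(x)\to S(x)$ and $y_t(x)\to c:=\gamma(1+K(x))\|S\|$. Lemma 1, applied to the numbers $\delta_t(x)-c$ and $y_t(x)-c$, gives $S(x)=c$. Taking norms gives the second claim.

(c) Take $\mathcal F_0=\mathcal B$, $T=0$, $v^*=0$, $G_t=\lambda_t=0$, $F_t=\gamma$, and

$$1+k_t=\frac{t+2}{t+1}(1+K),\qquad T_t(U,V)=-\gamma(1+k_t)\|V\|.$$

Since $T_t(U,v^*)=0$ for every $U$, the operators approximate $T$ at $v^*$, and conditions 1–5 hold by substitution. Moreover $\|V_{t+1}\|\ge\frac{t+2}{t+1}\|V_t\|$, so $V_0\equiv1$ gives $\|V_t\|\ge t+1$. ∎

Formula (1) originates in the proof of STLC's Lemma 4. There the norm of the iterate is replaced by a constant upper bound inside an equality, which changes the process.

We turn to the algorithms. The next two assumptions are those of STLC. All assumptions are understood to hold almost surely.

**Assumption 1.** Each pair $x$ is visited infinitely often, and $|r^j_t|\le r_{\max}$ for a constant $r_{\max}$.

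**Assumption 2.** For each $x$, we have $0\le\alpha_t(x)<1$, $\sum_t\alpha_t(x)=\infty$ and $\sum_t\alpha_t(x)^2<\infty$.

Put $B=\max(\|Q_0\|,\,r_{\max}/(1-\beta))$. Since $r_{\max}+\beta B\le B$, induction on (3) gives

$$\|Q_t\|\le B\quad\text{and}\quad|Y^j_t|\le B\qquad\text{for all }t.\tag{5}$$

The next lemma is the only probabilistic step in the convergence proofs.

**Lemma 2.** *Under Assumptions 1 and 2, almost surely the following holds for all $j$, $x$ and $c\in\mathbb R$ simultaneously:*

$$\limsup_{t\to\infty}|Q^j_t(x)-c|\le\limsup_{t\to\infty,\ x_t=x}|m^j_t-c|.$$

**Corollary 1.** *Fix an agent $j$ and a sample path on which (5) and the conclusion of Lemma 2 hold. Suppose that there are maps $f_s:\mathbb R^{\mathbf A}\to\mathbb R$, possibly depending on the path, such that for every state $s$*

$$|f_s(M)-f_s(M')|\le\|M-M'\|\ \text{ for all }M,M',\qquad \mu_t(s)Q^j_t(s)-f_s(Q^j_t(s))\to0.$$

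*Then $Q^j_t$ converges to the unique solution $q$ of*

$$q(x)=R^j(x)+\beta\sum_{s'}P(s'|x)\,f_{s'}(q(s')).\tag{6}$$

*Proof.* The right side of (6) is a $\beta$-contraction in $q$, so there is a unique solution. Subtracting (6) from (4) gives

$$|m^j_t-q(x_t)|\le\beta\|Q^j_t-q\|+o(1).$$

By (5), $L=\limsup_t\|Q^j_t-q\|$ is finite. Apply Lemma 2 with $c=q(x)$ and take the maximum over the finitely many $x$. This gives $L\le\beta L$, so $L=0$. ∎

For ADMIRAL-AE, STLC require the advisor to become stationary in the limit.

**Assumption 3.** For each $s$, the advice $\sigma_t(s)$ converges to a profile $\sigma(s)$, which may be random.

**Theorem 2.** *Under Assumptions 1–3, the iterates of ADMIRAL-AE converge almost surely to $Q_\sigma$. For every Nash $Q$-function $Q_*=Q_{\pi_*}$, this limit equals $Q_*-S$, where*

$$S^j(x)=\beta\sum_{s'}P(s'|x)\bigl(v^j(s',\pi_*)-v^j(s',\sigma)\bigr),\qquad\|S\|\le\frac{2\beta r_{\max}}{1-\beta}.\tag{7}$$

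*Proof.* Take $f_s(M)=\sigma(s)M$. By Assumption 3 and (5), $(\sigma_t(s)-\sigma(s))Q^j_t(s)\to0$, so Corollary 1 applies. By (2), the solution of (6) is $Q^j_\sigma$. Formula (7) follows from Definition 2 and the bound $|v^j|\le r_{\max}/(1-\beta)$. ∎

For ADMIRAL-DM, STLC assume that learning is greedy in the limit, and that the equilibrium of every stage game is a global optimum or a saddle point. Neither assumption is formalized there, so we take their meaning from the proof. That proof treats each agent as greedy given the strategies of all the others, which says that the greedy profile is an equilibrium of the stage game. It also invokes the contraction result of Hu and Wellman (2003). As STLC note, following Bowling (2000), that result needs the same kind of equilibrium throughout. We allow the kind to depend on the state.

**Assumption 4.** For each $s$, there are equilibria $\pi_t(s)$ of the stage games $Q_t(s)=(Q^1_t(s),\dots,Q^n_t(s))$ such that $\mu_t(s)-\pi_t(s)\to0$.

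**Assumption 5.** For each $s$, either all equilibria of all the games $Q_t(s)$ are global optima, or all of them are saddle points.

**Theorem 3.** *Under Assumptions 1, 2, 4 and 5, the iterates of ADMIRAL-DM converge almost surely to a Nash $Q$-function. The limit equals $Q_{\pi_*}$ for every stationary Nash equilibrium $\pi_*$ such that each $\pi_*(s)$ is, in the game $Q_{\pi_*}(s)$, of the kind that Assumption 5 specifies at $s$.*

The proof needs the values of the two kinds of equilibria.

**Lemma 3** (Littman, 2001). *In a stage game, agent $j$'s payoff at a global optimum is $\max_{\boldsymbol a}M^j(\boldsymbol a)$. Its payoff at a saddle point is*

$$\max_{p}\ \min_{\boldsymbol a^{-j}}\ \sum_{a^j}p(a^j)M^j(a^j,\boldsymbol a^{-j}),$$

*where $p$ ranges over the mixed strategies of $j$. Both expressions are 1-Lipschitz functions of $M^j$.*

*Proof of Theorem 3.* Let $f^j_s$ be the expression in Lemma 3 for the kind of equilibrium at $s$. Then

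$$\pi_t(s)Q^j_t(s)=f^j_s(Q^j_t(s)).\tag{8}$$

By Assumption 4 and (5), Corollary 1 applies. So each $Q^j_t$ converges to the corresponding solution $q^j$ of (6).

Choose a subsequence along which $\pi_t(s)$ converges for every $s$, and call the limit $\pi(s)$. The equilibrium inequalities and (8) pass to the limit. Thus $\pi(s)$ is an equilibrium of $q(s)$, and $\pi(s)q^j(s)=f^j_s(q^j(s))$. It follows that $q^j$ solves (2). That equation has a unique solution, so $q=Q_\pi$.

The equilibrium inequalities now say that, for every $s$, $j$ and $a^j$,

$$v^j(s,\pi)\ge\mathbb E\bigl[R^j(s,\boldsymbol a)+\beta v^j(s',\pi)\bigr],$$

where $\boldsymbol a^{-j}\sim\pi^{-j}(s)$ and $s'\sim P(\cdot|s,\boldsymbol a)$. Iterate this $h$ times along any strategy of agent $j$, and let $h\to\infty$. The remainder is $O(\beta^h)$, so that strategy earns at most $v^j(s,\pi)$ against $\pi^{-j}$. Hence $\pi$ is a Nash equilibrium.

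Finally, for $\pi_*$ as in the statement, (2) and Lemma 3 show that $Q^j_{\pi_*}$ solves (6). It therefore equals $q^j$. ∎

## 5. Counterexamples

This section justifies our departures from the printed Theorems 2 and 3. Each example has one state, two agents with actions $\pm1$, deterministic rewards, $0<\beta<1$ and $Q_0=0$. The learning rate at the $i$-th visit to a joint action is $1/(i+1)$. *Matching pennies* is the game with $R^1(\boldsymbol a)=a^1a^2=-R^2(\boldsymbol a)$.

### 5.1 The Offset in ADMIRAL-AE

STLC's Theorem 2 takes $S$ from their Theorem 1, and its proof computes $K$ as a function of the state alone. By (1), the offset at a given state would then have the same sign for every agent.

Run ADMIRAL-AE on matching pennies with a fixed positive exploration rate and an advisor who always recommends $(1,1)$. Assumptions 1–3 hold. The game is zero-sum and each agent can guarantee $0$ by playing uniformly, so every Nash equilibrium has value $0$. Formula (7) gives

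$$S^1=-\frac{\beta}{1-\beta},\qquad S^2=\frac{\beta}{1-\beta}.$$

The signs differ, so (1) fails.

### 5.2 The Assumptions for ADMIRAL-DM

In STLC's pseudocode, an agent predicts that the other will best respond to the action just observed. It then plays a best response to this prediction. The resulting profile need not be an equilibrium.

In the next result the advisor is never consulted. Independently, each agent acts uniformly at random with probability $(t+1)^{-1/2}$, and otherwise follows the stated greedy rule. Ties are broken in a fixed order.

**Proposition 1.** *In both cases below, Assumptions 1 and 2 hold, and almost surely $Q_t$ converges to no Nash $Q$-function.*

*(i) The game is matching pennies and the greedy rule is that of the pseudocode. Here Assumption 5 holds.*

*(ii) Both agents receive $2$ at $(1,1)$, $1$ at $(-1,-1)$ and $0$ otherwise. The greedy rule repeats the current joint action if it is an equilibrium of $Q_t$, and otherwise selects a joint maximizer of $Q^1_t=Q^2_t$. Here Assumption 4 holds and every stage game has a global optimum.*

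Case (i) shows that Assumption 4 cannot be weakened to greediness against predicted actions. Case (ii) shows that Assumption 5 cannot be weakened to the existence of an equilibrium of the stated kind.

*Proof.* Given $\mathcal H_t$, each joint action is played next with probability at least $1/(4(t+1))$. These bounds have infinite sum, so the conditional Borel–Cantelli lemma (Williams, 1991, Chapter 12) shows that each is played infinitely often. This gives Assumptions 1 and 2. In (i), $Q^2_t=-Q^1_t$ for all $t$, so every stage equilibrium is a saddle point. In (ii), a joint maximizer of the common table is a global optimum, and the greedy rule always selects an equilibrium.

With one state, every Nash $Q$-function has the form $Q^j_*=R^j+c^j$ for constants $c^j$. Suppose that $Q_t\to Q_*$ on a path where the conclusion of Lemma 2 holds. In both games, best responses to pure actions under $R$ are unique, as is the joint maximizer in (ii). So, for large $t$, the greedy successor of $\boldsymbol a$ is the joint action $g(\boldsymbol a)$ obtained by using $R$ in place of $Q_t$.

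Along the visits to $\boldsymbol a$, we then have $m^1_t\to R^1(\boldsymbol a)+\beta Q^1_*(g(\boldsymbol a))$. By Lemma 2 this limit equals $Q^1_*(\boldsymbol a)$, that is,

$$c^1=\beta\bigl(R^1(g(\boldsymbol a))+c^1\bigr)\quad\text{for every }\boldsymbol a.$$

So $R^1\circ g$ is constant. But in (i), $g(\boldsymbol a)=-\boldsymbol a$ and $R^1(g(\boldsymbol a))=a^1a^2$. In (ii), $g$ fixes $(1,1)$ and $(-1,-1)$, whose rewards differ. Both cases give a contradiction. ∎

## 6. Conclusion

The convergence of both advisor algorithms follows from Lemmas 1 and 2 together with a choice of 1-Lipschitz map. For ADMIRAL-AE this map is the average under the limiting advice. For ADMIRAL-DM it is a maximum or a maximin. The general operator theorem is not needed, and its contraction hypothesis cannot be removed in the way STLC propose. The guarantee for ADMIRAL-DM relies on play approaching the stage equilibria, which the published action rule does not ensure.

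## Appendix A. Proofs of the Lemmas

**Proof of Lemma 1.** We may assume that $\limsup_t\|y_t\|$ is finite. Let $c$ exceed it, and choose $m\ge1$ so that the recursion and the bound $\|y_t\|\le c$ hold for $t\ge m$. Induction on $l\ge m$ gives, pointwise,

$$|u_l|\le c+\|u_m\|\prod_{t=m}^{l-1}G_t.$$

The product tends to $0$ uniformly, so $\limsup_l\|u_l\|\le c$. ∎

**Proof of Lemma 2.** Fix one of the finitely many pairs $(j,x)$. Drop $j$ from the notation, and write $\alpha_t=\alpha_t(x)$ and $\xi_t=Y_t-m_t$. Then $\mathbb E[\xi_t\mid\mathcal H_t]=0$, and $|\xi_t|\le2B$ by (5).

The series $\sum_t\alpha_t\xi_t$ converges almost surely. To see this, fix an integer $N$ and keep only the terms with $\sum_{i\le t}\alpha_i^2\le N$, a condition that is $\mathcal H_t$-measurable. The partial sums then form a martingale with second moments at most $4B^2N$, so they converge almost surely. By Assumption 2, on almost every path no term is dropped when $N$ is large enough.

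Fix a path on which the series converges and Assumptions 1 and 2 hold. The tails $Z_t=\sum_{i\ge t}\alpha_i\xi_i$ tend to $0$. For any real $c$, put $u_t=Q_t(x)+Z_t-c$. Since $Z_{t+1}=Z_t-\alpha_t\xi_t$, the term $\alpha_t\xi_t$ cancels from (3), leaving

$$u_{t+1}=(1-\alpha_t)u_t+\alpha_t\,(m_t-c+Z_t).$$

Apply Lemma 1 with $G_t=1-\alpha_t$, taking $y_t=m_t-c+Z_t$ if $x_t=x$ and $y_t=0$ otherwise. This is permitted because $\alpha_t=0$ when $x_t\neq x$, and because $\prod_{t=m}^l(1-\alpha_t)\le\exp(-\sum_{t=m}^l\alpha_t)\to0$. Since $Z_t\to0$, the result follows. ∎

**Proof of Lemma 3.** The first formula is immediate from Definition 3. Let $\phi$ be a saddle point. The strategy $p=\phi^j$ earns at least $\phi M^j$ against every $\boldsymbol a^{-j}$, so the maximin is at least $\phi M^j$. For any $p$, the minimum over $\boldsymbol a^{-j}$ is at most $p\,\phi^{-j}M^j\le\phi M^j$, which gives the reverse inequality. Finally, averages, minima and maxima of 1-Lipschitz functions are 1-Lipschitz. ∎
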